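# Path Integral Solution of General-Sum Stochastic Differential Games with Finitely Many Noisy Private Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies general-sum stochastic differential games in which the players drive a common nonlinear system and receive private measurements at finitely many times. Each player observes its own noise-corrupted input and pays a quadratic control cost, a bounded cost on the joint trajectory, and optional cross-log-likelihood terms. We assume that the measurement likelihoods are bounded above and away from zero. We prove that an $\varepsilon^2$-Nash equilibrium, with total cost at most $\varepsilon$ above that of the best exact equilibrium, can be computed with $C\varepsilon^{-2}\log^C(2/\varepsilon)$ rollouts and real arithmetic operations. The constant $C$ is large and depends on the numbers of players and measurement times, the weights and the bounds, but not on any dimension. No convexity, monotonicity, weak coupling or information sharing is needed. For teams, the method approximates the globally optimal decentralized controller. The exponent 2 is optimal, and the team problem becomes NP-hard if either likelihood bound is removed.

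## I. Introduction

The players of a stochastic differential game affect one another through shared dynamics, through joint costs such as collision penalties, and through what they observe. The last channel is particularly difficult. When information is private, a control both moves the state and signals to the others, and even a linear-quadratic team can need nonlinear policies [1]. The discrete version of that example is NP-complete, and the hardness of discrete team problems carries over to continuous ones [2].

Path integral control [3], [4] avoids state-space grids when control and noise enter through the same channel. A logarithmic transformation turns the value into one expectation, which can be estimated from $O(\varepsilon^{-2})$ trajectories in any dimension when costs are bounded. The method was extended to zero-sum differential games in [5]. Tomar and Tanaka [6] obtained a general-sum version by coupling the players through cross-log-likelihoods and applying a multivariate Cole-Hopf transformation. In their game each agent moves its own copy of the state, pays a state cost on its own trajectory, and observes no other agent. The likelihood terms stand in for physical conflict.

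We ask whether the Monte Carlo rate survives when the players can push, collide with and observe one another. Existing methods do not settle this question. Quantization of decentralized problems converges [7], but it leads to finite problems whose size grows exponentially with the dimension. The common-information approach [8] relies on shared histories. For static games, sparse sampling [9] has been developed into algorithms independent of the number of actions [10]. Their running time is exponential in $\varepsilon^{-2}$, and the smooth equilibria that they compute are PPAD-hard at inverse polynomial accuracy. Recent advances concern monotone mean field games [11] and the semilinear equations of fully observed control [12].

We show that the rate survives, up to logarithms, for a fixed number of players and of sufficiently noisy measurements. The game may have many equilibria, and we approximate the total cost of the best one. To our knowledge, no earlier algorithm for such games or teams was polynomial in $1/\varepsilon$. The transformation of [6] solves one stage against fixed beliefs. The main observation is that consistency of the beliefs then reduces exactly to a bounded number of analytic equations, which can be evaluated by sampling.

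Several tools are borrowed. The change of measure that makes private histories independent is due to Witsenhausen [13], and absolute continuity of information appears in [14]. The stagewise Gibbs response is related to agent quantal response [15]. We use unbiased estimators based on randomly truncated series (see [16]), ideas from weak regularity and column sampling [17], [18], a Lyapunov-Schmidt reduction in aggregation-disaggregation form [19], and Renegar's decision algorithm [20].

Section II formulates the game. Section III states the main theorem and derives the finite-dimensional reduction. Section IV gives the algorithm, and Section V proves the lower bounds.

## II. Problem Formulation

Consider $N$ players and times $0=t_0<\dots<t_L=T$. Stage $k$ is the interval $[t_{k-1},t_k]$. The state $x_t\in\mathbb R^d$ obeys

$$
dx_t=f(x_t)\,dt+g_0(x_t)\,dw^0_t+\sum_{i=1}^N g_i(x_t)\,dv^i_t,\qquad dv^i_t=u^i_t\,dt+dw^i_t, \tag{1}
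$$

where the $w^i$ are independent $m$-dimensional Wiener processes, independent of $x_0$. We assume a unique strong solution, so that $x$ is a nonanticipative Borel function of $\omega^0=(x_0,w^0)$ and the inputs $v^i$. Let $R^0$ be the law of $\omega^0$. Let $v^i_k$ denote the increment path of $v^i$ during stage $k$, and $W_k$ the Wiener measure on such paths.

At the start of stage $k$, player $i$ privately receives a measurement $s^i_k$ in a standard Borel probability space $(S,\nu)$. Given the past, $(s^1_k,\dots,s^N_k)$ has density $q_k$ with respect to $\nu^{\otimes N}$. This density may depend on all earlier states, inputs and measurements. Each player also observes its own input. Its private history is therefore

$$\omega^i=(s^i_1,v^i_1,\dots,s^i_L,v^i_L)\in\Omega .$$

Write $h_k=(s_1,v_1,\dots,s_k)$ for a history up to the $k$th measurement. A *play* is $\omega=(\omega^0,\dots,\omega^N)$. The reference measures on histories and plays are $R=\bigotimes_k(\nu\otimes W_k)$ and $\mathbf R=R^0\otimes R^{\otimes N}$.

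A *strategy* for player $i$ is a sequence of bounded Borel functions $\ell^i_k(h_k,v_k)$ such that

$$\int e^{\ell^i_k(h_k,v)}\,W_k(dv)=1\quad\text{for every }h_k .$$

We write $\ell^i=\sum_k\ell^i_k$ for its total log-likelihood. By martingale representation and Girsanov's theorem, a strategy is induced by a feedback control $u^i$ that depends on the player's past measurements and inputs. Under a profile $\ell$, the play has law

$$
P^\ell(d\omega)=\Lambda_L(\omega)\prod_i e^{\ell^i(\omega^i)}\,\mathbf R(d\omega),\qquad \Lambda_k=q_1\cdots q_k, \tag{2}
$$

and $\mathbb E_{P^\ell}\,\ell^i(\omega^i)=\frac12\mathbb E_{P^\ell}\int_0^T|u^i_t|^2dt$. Player $i$ minimizes

$$
\mathcal J^i(\ell)=\mathbb E_{P^\ell}\Big[c^i(\omega)+\sum_j\alpha_{ij}\ell^j(\omega^i)+\sum_{j\ne i}\theta_{ij}\ell^j(\omega^j)\Big]. \tag{3}
$$

Here $c^i$ is any Borel function of the play, such as a sum of running, terminal and collision costs. As in [6], the matrix $\alpha$ is nonsingular, $\alpha_{ii}>0$, and $\beta=\alpha^{-1}$. Its diagonal weighs the player's own control energy, and its other entries weigh the cross-log-likelihoods. The real numbers $\theta_{ij}$ weigh the control energy of the other players.

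Two special cases are of interest.

- The game of [6], with bounded costs and a common initial state and nominal policy, has $L=1$, no measurements, decoupled dynamics, $c^i=c^i(\omega^i)$ and $\theta=0$.
- A *team* has $c^i=c$, $\alpha=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\theta_{ij}=\lambda_j$. All players then minimize $\mathbb E\big[c+\sum_j\frac{\lambda_j}2\int_0^T|u^j_t|^2dt\big]$.

**Assumption 1.** There are constants $B,\Gamma$ such that $|c^i|\le B$ and $\Gamma^{-1}\le q_k\le\Gamma$ for all $i,k$.

The likelihood condition holds for a bounded signal in Laplace, logistic or Student noise. It also holds for a bounded signal in Gaussian noise followed by a finite quantizer. It excludes noiseless measurements and unquantized Gaussian measurements with unbounded range.

Define

$$\operatorname{gap}(\ell)=\max_i\sup_{\tilde\ell}\big[\mathcal J^i(\ell)-\mathcal J^i(\tilde\ell,\ell^{-i})\big].$$

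A Nash equilibrium is a profile with zero gap.

**Problem 1.** Find a profile with small gap whose total cost is nearly as low as that of any Nash equilibrium.

We measure work in *steps*. A step is a draw from $R^0$, $\nu$, $W_k$ or the uniform law on $[0,1]$; a real arithmetic operation, square root or comparison; or a *rollout*. A rollout evaluates $q_k$ or $c^i$ on a play assembled from pieces already drawn, so it amounts to one simulation of (1). Throughout, constants denoted by $C$ depend only on $(N,L,B,\Gamma,\alpha,\theta)$ and may change from line to line.

## III. Main Results

**Theorem 1.** *Under Assumption 1, the game has a Nash equilibrium. There is a randomized algorithm which, given $\varepsilon\in(0,1/2)$, takes at most $C\varepsilon^{-2}\log^C(2/\varepsilon)$ steps in expectation and returns a description of a profile $\hat\ell$ and numbers $\hat J^i$. With probability at least $0.9$:*

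1. *$\operatorname{gap}(\hat\ell)\le\varepsilon^2$;*
2. *$\sum_i\mathcal J^i(\hat\ell)\le\sum_i\mathcal J^i(\ell^*)+\varepsilon$ for every Nash equilibrium $\ell^*$;*
3. *$|\hat J^i-\mathcal J^i(\hat\ell)|\le\varepsilon$ for every $i$.*

The description is a finite list of samples, from which $\hat\ell$ is given by the path integrals (6)–(8) below.

**Corollary 1 (Decentralized Control).** *For a team satisfying Assumption 1, a globally optimal profile exists. With probability at least $0.9$, the algorithm of Theorem 1 returns a profile whose cost is within $\varepsilon$ of the optimum.*

The proofs are completed in Section IV.

### A. Functions That Can Be Simulated

A *scenario* is a tuple $y=(y^0,\dots,y^N,\sigma)$ consisting of a play and an array of signs $\sigma^j_k\in\{-1,1\}$, with $j\le N$ and $k\le L$. The signs will record control energy. Let $\mathcal Y$ be the space of scenarios, and let $\bar R$ be the product of $\mathbf R$ and the uniform law of the signs. We identify absolutely continuous measures on $\mathcal Y$ with their $\bar R$-densities. The symbol $\|\cdot\|_1$ denotes the total variation norm, and $\|\cdot\|_2$ the norm of $L^2(\bar R)$.

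**Definition 1.** Let $F(\mu;\xi)$ be a real function of a probability measure $\mu$ on $\mathcal Y$ and an argument $\xi$ assembled from parts of scenarios. It is *simulable* with constant $K\ge2$ if

$$
F(\mu;\xi)=\mathbb E\,X(\xi;\zeta,y_1,\dots,y_\tau),\qquad |X|\le K,\qquad \mathbb E e^{\tau/K}\le K. \tag{4}
$$

Here the law of the seed $\zeta$ does not depend on $(\mu,\xi)$, and $\tau=\tau(\zeta)$ is a positive integer. The $y_n$ are independent draws from $\mu$, independent of $\zeta$. Given these draws, the seed and the Borel function $X$ must be computable in $K\tau$ steps. One evaluation of $X$ is a *run*. We call $F$ *positively simulable* if also $X\ge1/K$.

**Lemma 1.** *The following hold, with constants depending only on the given simulation constants.*

*(a) Sums, products, and integrals against $\mu$ or a reference law preserve simulability and positive simulability. If $F$ is simulable, then $e^F$ is positively simulable. If $F$ is positively simulable, then so is $1/F$, and $\log F$ is simulable.*

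*(b) A simulable $F$ extends to a holomorphic function of complex measures with $\|\mu\|_1<e^{1/(2K)}$. The extension is bounded and Lipschitz in $\|\cdot\|_1$, uniformly in $\xi$.*

*(c) If $\hat\mu$ is the empirical measure of $M$ independent draws from $\mu$, then $\mathbb E|F(\hat\mu;\xi)-F(\mu;\xi)|^2=O(1/M)$, uniformly in $\mu$ and $\xi$.*

*Proof.* (a) For sums and products, use independent runs. For integrals, first draw the integration variable. The other three functions have expansions $\sum_n a_n\tilde F^n$:

$$
e^F=e^{-K}\sum_{n\ge0}\frac{(F+K)^n}{n!},\qquad \frac1F=\frac1K\sum_{n\ge0}\Big(1-\frac FK\Big)^n,\qquad \log F=\log K-\sum_{n\ge1}\frac1n\Big(1-\frac FK\Big)^n .
$$

The corresponding runs $\tilde X$ lie in $[0,2K]$ in the first case and in $[0,1-K^{-2}]$ in the other two. Put $\gamma=1-K^{-2}/2$. Draw $n^*$ with $\Pr(n^*\ge n)=\gamma^n$, make $n^*$ independent runs, and return

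$$\sum_{n=0}^{n^*}a_n\gamma^{-n}\tilde X_1\cdots\tilde X_n .$$

This estimator is unbiased and bounded. For $e^F$ and $1/F$ it is at least $a_0>0$. Jensen's inequality gives $\mathbb Ee^{u\tau}\le K^{uK}$ for $0<u\le1/K$. Choosing $u$ with $\gamma K^{uK}<1$ shows that the total length of the runs has an exponential moment.

(b) Define the extension by

$$
F(\mu;\xi)=\mathbb E_\zeta\int X(\xi;\zeta,\cdot)\,d\mu^{\otimes\tau}. \tag{5}
$$

Grouping by the value of $\tau$ gives a uniformly convergent series of polynomials in $\mu$. It is bounded by $K^2$ and has Lipschitz constant at most $K\,\mathbb E[\tau e^{\tau/(2K)}]$.

(c) Draw from $\hat\mu$ by choosing indices uniformly. Given $\zeta$, the $\tau$ indices are distinct with probability at least $1-\tau^2/M$. In that case the draws are independent with law $\mu$. The bias is therefore at most $2K\,\mathbb E\tau^2/M$. Changing one of the $M$ points changes $F(\hat\mu;\xi)$ by at most $2K\,\mathbb E\tau/M$. The Efron-Stein inequality bounds the variance by $O(1/M)$. ∎

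### B. Equilibria as Fixed Points

Fix positive numbers $b_1,\dots,b_L$, to be chosen shortly. The *scenario law* of a profile is

$$
Q^\ell(dy)=\prod_{j,k}e^{\ell^j_k(y^j)}\Big(1+\frac{\sigma^j_k\,\ell^j_k(y^j)}{b_k}\Big)\,\bar R(dy).
$$

Under $Q^\ell$, the players run their strategies independently, with measurements drawn from $\nu$. Given the play, $b_k\sigma^j_k$ has mean $\ell^j_k(y^j)$. The measure is a probability measure if $|\ell^j_k|\le b_k$ for all $j,k$. Otherwise it may be signed, but its marginal on plays is still a probability measure.

**Definition 2 (Response to a Scenario Law).** Let $\mu$ be a finite signed measure on $\mathcal Y$ whose marginal on plays is a probability measure. In the formulas for player $i$, evaluate $\Lambda_k$ and $c^i$ on the play obtained from $y$ by replacing $y^i$ with the player's actual history. Set

$$
U^i_L(h_L,v_L)=\frac{\int\Lambda_L\,c^i\,\mu(dy)}{\int\Lambda_L\,\mu(dy)} . \tag{6}
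$$

For $k=L,\dots,1$, set

$$
\begin{aligned}
Z^i_k(h_k)&=\int\exp\Big(-\sum_j\beta_{ij}U^j_k(h_k,v)\Big)W_k(dv),\\
\ell^i_k[\mu]&=-\sum_j\beta_{ij}U^j_k-\log Z^i_k,\qquad V^i_k=-\sum_j\alpha_{ij}\log Z^j_k,
\end{aligned} \tag{7}
$$

$$
U^i_{k-1}(h_{k-1},v_{k-1})=\frac{\iint\Lambda_k\big[V^i_k(h_k)+b_k\sum_{j\ne i}\theta_{ij}\sigma^j_k\big]\,\nu(ds_k)\,\mu(dy)}{\iint\Lambda_k\,\nu(ds_k)\,\mu(dy)} . \tag{8}
$$

For $k=1$, the last expression is a number $U^i_0$. Equation (7) is the multivariate Cole-Hopf transformation of [6], applied to one stage. It gives

$$
\sum_j\alpha_{ij}\ell^j_k[\mu]=V^i_k-U^i_k . \tag{9}
$$

By Assumption 1 and Lemma 1(a), the denominators in (6) and (8) and the functions $Z^i_k$ are positively simulable. Hence $\ell^i_k[\mu]$ is simulable, with a constant $K_k$ that involves only $b_{k+1},\dots,b_L$. We can therefore choose $b_L,\dots,b_1$ successively so that

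$$
b_k\ge2K_k,\qquad b_k\ge\frac{4}{\min_i\alpha_{ii}}\Big(B+\operatorname{tr}(\alpha)\sum_{n>k}b_n\Big). \tag{10}
$$

For a probability measure $\mu$, put

$$G(\mu)=Q^{\ell[\mu]} .$$

By (10), $G(\mu)$ is a probability measure and its density $G(\mu;y)$ is positively simulable. By (2) and (3), $\mathcal J^i(\ell[\mu])$ is simulable. For differences of profiles we use the norm $\|\ell\|^2=\sum_{i,k}\int(\ell^i_k)^2dR$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $|\ell^i_k|\le b_k/2$ for all $i,k$, then $\operatorname{gap}(\ell)\le C\|\ell-\ell[Q^\ell]\|^2$. If in addition $\alpha$ is diagonal, then $\|\ell-\ell[Q^\ell]\|^2\le C\operatorname{gap}(\ell)$.*

*(b) Up to null sets, the Nash equilibria are exactly the profiles $\ell[\mu]$ with $\mu=G(\mu)$.*

*Proof.* *Step 1: The cost of a deviation.* Let $\ell$ be any profile. Apply Definition 2 to $Q^\ell$, and write $\ell'=\ell[Q^\ell]$. Let $\tilde P$ be the law of the play when player $i$ deviates to $\tilde\ell$.

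When (2) is conditioned on player $i$'s history, that player's own likelihood factors cancel. Factors belonging to later draws integrate to one. Bayes' formula therefore gives

$$
\mathbb E_{\tilde P}[c^i\mid\omega^i]=U^i_L,\qquad
\mathbb E_{\tilde P}\Big[V^i_k+\sum_{j\ne i}\theta_{ij}\ell^j_k(\omega^j)\,\Big|\,h^i_{k-1},v^i_{k-1}\Big]=U^i_{k-1}.
$$

The second identity uses the fact that $v^i_k$ cannot affect the other players' histories before stage $k+1$. Summing and using (9),

$$
\mathbb E_{\tilde P}\Big[c^i+\sum_{j\ne i}\theta_{ij}\ell^j(\omega^j)\Big]
=U^i_0+\sum_k\mathbb E_{\tilde P}[U^i_k-V^i_k]
=U^i_0-\mathbb E_{\tilde P}\sum_j\alpha_{ij}\ell'^j(\omega^i).
$$

Put $\Delta^i_k=\sum_j\alpha_{ij}(\ell^j_k-\ell'^j_k)$ and $\Delta^i=\sum_k\Delta^i_k$. Since $\log(d\tilde P/dP^\ell)=(\tilde\ell-\ell^i)(\omega^i)$, we obtain

$$
\mathcal J^i(\tilde\ell,\ell^{-i})=U^i_0+\alpha_{ii}\,\mathrm{KL}(\tilde P\,\|\,P^\ell)+\mathbb E_{\tilde P}\,\Delta^i(\omega^i). \tag{11}
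$$

*Step 2: Proof of (a).* Now $|\Delta^i|\le C$ and $1/C\le dP^\ell/d\mathbf R\le C$. By (11) and the Gibbs variational inequality, a deviation gains at most

$$
\mathbb E_{P^\ell}\Delta^i+\alpha_{ii}\log\mathbb E_{P^\ell}e^{-\Delta^i/\alpha_{ii}}
\le\alpha_{ii}\,\mathbb E_{P^\ell}\Big[e^{-\Delta^i/\alpha_{ii}}-1+\frac{\Delta^i}{\alpha_{ii}}\Big]\le C\|\ell-\ell'\|^2 .
$$

Suppose $\alpha$ is diagonal, and put $d_k=(\ell^i_k-\ell'^i_k)(\omega^i)$. By (11), the deviation to $\ell'^i$ gains $\alpha_{ii}\sum_k\mathbb E_{P^\ell}d_k$. Since $\mathbb E_{P^\ell}e^{-d_k}=1$,

$$\mathbb E_{P^\ell}d_k=\mathbb E_{P^\ell}[d_k+e^{-d_k}-1]\ge\mathbb E_{P^\ell}d_k^2/C .$$

This proves the reverse bound.

*Step 3: Proof of (b).* If $\mu=G(\mu)$, then $\ell[\mu]$ has zero gap by (a).

Conversely, let $\ell$ be an equilibrium, and suppose inductively that $\ell$ and $\ell'$ agree at all stages after $k$. Consider deviations at stage $k$ alone. The expectations of $\Delta^i_n$ with $n<k$ do not change. By (11), the strategy proportional to $\exp(\ell^i_k-\Delta^i_k/\alpha_{ii})$ is a strict improvement unless $\Delta^i_k$ is almost everywhere a function of $h_k$ alone.

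This applies to every $i$. Multiplying by $\beta$ shows that each $\ell^j_k-\ell'^j_k$ is a function of $h_k$ alone, and normalization forces it to vanish. Hence $\ell=\ell'$ almost everywhere.

Finally, $\ell'_k$ involves only the signs of later stages. If $|\ell^j_n|\le b_n/2$ for $n>k$, the relevant marginal of $Q^\ell$ is a probability measure, so $|\ell'^j_k|\le K_k\le b_k/2$. By backward induction, $\mu=Q^\ell$ is a probability measure, and $G(\mu)=Q^{\ell'}=\mu$. ∎

### C. Exact Reduction to Bounded Dimension

Let $K$ be a common simulation constant for $G$, the functions $\ell^i_k[\cdot]$ and the costs $\mathcal J^i(\ell[\cdot])$. Let $\mathcal W$ be the convex set of probability densities bounded by $K^4$. Let $\mathcal N_\rho$ be its open $\rho$-neighborhood in complex $L^2(\bar R)$.

By Lemma 1(b), we can fix a constant $\rho\in(0,1)$ with $1+\rho<e^{1/(2K)}$ such that

$$
\operatorname{dist}\big(G(\phi;y),[1/K,K]\big)\le\frac1{2K}\qquad(\phi\in\mathcal N_\rho,\ y\in\mathcal Y). \tag{12}
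$$

For a finite partition of $\mathcal Y$, let $\Pi$ denote the corresponding conditional expectation under $\bar R$.

**Lemma 2.** *In $C$ expected steps one can construct a random partition $A_1,\dots,A_r$, with $r\le C$, such that with probability at least $0.99$,*

$$
\|G(\phi)-\Pi G(\phi)\|_2\le\delta:=\frac{\rho}{16K^3}\qquad\text{for all }\phi\in\mathcal N_\rho . \tag{13}
$$

*The cell containing a given scenario can be found in $C$ steps.*

*Proof.* Let $X$ be the run for $G$. Draw its seed, draw $y_1,y_2,\dots$ from $\bar R$, and define the random function

$$\psi=X(\cdot\,;\zeta,y_1,\dots,y_\tau)\,\mathbf 1\{\tau\le n_0\}.$$

For $\phi\in\mathcal N_\rho$ we have $\|\phi\|_1\le1+\rho$ and $\|\phi\|_2\le K^2+1$. By (5), $G(\phi)$ differs uniformly from $\mathbb E[\psi\,\phi(y_1)\cdots\phi(y_\tau)]$ by at most

$$K\,\mathbb E\big[(1+\rho)^\tau\mathbf 1\{\tau>n_0\}\big]\le K^2e^{-n_0/(2K)} .$$

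Choose $n_0$ so that this is at most $\delta/2$.

Take independent copies $\psi_1,\dots,\psi_{r_0}$ of $\psi$. Partition $\mathcal Y$ by the values of $\lfloor\psi_n/\gamma\rfloor$, $n\le r_0$, where $\gamma>0$. There are at most $(1+K/\gamma)^{r_0}$ cells. Let $\Sigma=\mathbb E[\psi\otimes\psi]$, and let $\hat\Sigma$ be its empirical average. In Hilbert-Schmidt norm, $\mathbb E\|\Sigma-\hat\Sigma\|_{HS}^2\le K^4/r_0$. Thus $\|\Sigma-\hat\Sigma\|_{HS}\le10K^2/\sqrt{r_0}$ with probability at least $0.99$.

On this event, let $u$ be any unit vector with $\Pi u=0$. Each $\psi_n$ is within $\gamma$ of a step function, so $|\langle u,\psi_n\rangle|\le\gamma$. By Cauchy-Schwarz,

$$
\big|\langle u,\mathbb E[\psi\,\phi(y_1)\cdots\phi(y_\tau)]\rangle\big|
\le\langle u,\Sigma u\rangle^{1/2}(K^2+1)^{n_0}
\le\Big(\gamma^2+\frac{10K^2}{\sqrt{r_0}}\Big)^{1/2}(K^2+1)^{n_0}.
$$

Choose the constants $\gamma$ and $r_0$ so that this is at most $\delta/2$. Taking the supremum over $u$ proves (13). ∎

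Fix a partition satisfying (13). Identify $z\in\mathcal Z:=[1/K,K]^r$ with the step function equal to $z_a$ on $A_a$. Put $z^\circ=z/\int z\,d\bar R$, and define

$$
T_z(\mu)=z^\circ\,\frac{G(\mu)}{\Pi G(\mu)} . \tag{14}
$$

Thus $z$ prescribes the mass of each cell, and the response prescribes the distribution within the cell. For every probability measure $\mu$ we have $T_z(\mu)\in\mathcal W$.

**Theorem 3.** *Let Assumption 1 and (13) hold. For each $z\in\mathcal Z$, the map $T_z$ is a $\frac12$-contraction of $(\mathcal W,\|\cdot\|_2)$. Denote its fixed point by $\phi_z$, and set*

$$H_a(z)=\int_{A_a}\big(G(\phi_z)-\phi_z\big)\,d\bar R,\qquad J^i(z)=\mathcal J^i(\ell[\phi_z]).$$

*These functions extend holomorphically, with modulus at most $C$, to a complex sup-norm neighborhood of $\mathcal Z$ of radius $\rho_1\ge1/C$. Moreover,*

$$
\|G(\phi_z)-\phi_z\|_1=\sum_a|H_a(z)| . \tag{15}
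$$

*The map $H$ has a zero in $\mathcal Z$. Up to null sets, the Nash equilibria are exactly the profiles $\ell[\phi_z]$ with $H(z)=0$.*

*Proof.* Choose $\rho_1$, depending only on $K$ and $\rho$, so that every complex $z$ within $\rho_1$ of $\mathcal Z$ satisfies $z^\circ\in\mathcal N_{\rho/4}$ and $|z^\circ|\le2K^2$. For $\phi\in\mathcal N_\rho$, (12) gives $|\Pi G(\phi)|\ge1/(2K)$. Hence $T_z(\phi)$ is jointly holomorphic in $(z,\phi)$, and by (13),

$$\|T_z(\phi)-z^\circ\|_2\le4K^3\delta=\rho/4 .$$

Cauchy's estimate on discs of radius $\rho/2$ shows that $T_z$ is $\frac12$-Lipschitz on the convex set $\mathcal N_{\rho/2}$. This set contains $\mathcal W$. It also contains the closed ball of radius $\rho/4$ about $z^\circ$, into which $T_z$ maps.

The iterates $T_z^n(1)$ therefore converge to a fixed point $\phi_z$, uniformly in $z$, and the limit is holomorphic. For $z\in\mathcal Z$, the iterates and their limit lie in $\mathcal W$. Lemma 1(b) now gives the extensions of $H_a$ and $J^i$.

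For $z\in\mathcal Z$, (14) shows that on each cell $\phi_z$ is a constant multiple of $G(\phi_z)$. Their difference has one sign on that cell, which proves (15).

Thus zeros of $H$ give fixed points of $G$. Conversely, if $\phi=G(\phi)$, then $z=\Pi\phi$ lies in $\mathcal Z$ and $T_z(\phi)=\phi$. Hence $\phi=\phi_z$ and $H(z)=0$. Here and below, cell averages are set to $1$ on null cells. Theorem 2(b) gives the characterization of the equilibria.

Finally, $z\mapsto\Pi G(\phi_z)$ is a continuous map of $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point. At that point $z^\circ=z$, and (14) gives $\phi_z=G(\phi_z)$. ∎

## IV. Equilibrium Computation and Policy Recovery

### A. Evaluating the Reduced Equations by Sampling

**Lemma 3.** *Assume (13). Given $z\in\mathcal Z$ and $M\ge2$, one can compute in $CM\log^2M$ expected steps an empirical measure $\hat\mu_z$ of $M$ scenarios such that*

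$$
\mathbb E\,|F(\hat\mu_z;\xi)-F(\phi_z;\xi)|^2\le C_F/M \tag{16}
$$

*for every simulable $F$ and every $\xi$. The constant $C_F$ depends only on the simulation constant of $F$ and on $C$.*

*Proof.* Start from $\mu_0=\bar R$. Given $\mu_n$, put $\phi_n=T_z(\mu_n)$ and $\pi=\Pi G(\mu_n)$. We construct $\mu_{n+1}$ in two steps, with all estimates conditional on $\mu_n$.

*Step 1: Cell averages.* Draw $y_1,\dots,y_M$ from $\bar R$, and make independent runs $X_j$ of $G(\mu_n;y_j)$. Let $\hat\pi_a$ be the average of the $X_j$ with $y_j\in A_a$, or $1$ if there are none. Then $\hat\pi_a\in[1/K,K]$, and

$$
\bar R(A_a)|\hat\pi_a-\pi_a|\le\Big|\frac1M\sum_j\mathbf 1_{A_a}(y_j)(X_j-\pi_a)\Big|+K\Big|\frac1M\sum_j\mathbf 1_{A_a}(y_j)-\bar R(A_a)\Big| .
$$

Both expressions inside the absolute values are averages of bounded, independent, centered variables. Let $\phi'_n$ be the probability density proportional to $zG(\mu_n)/\hat\pi$. All three factors lie in $[1/K,K]$, so summing over the cells gives $\mathbb E\|\phi'_n-\phi_n\|_1^2\le C/M$.

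*Step 2: Rejection sampling.* Draw $y$ from $\bar R$ and make a run $X$ of $G(\mu_n;y)$. Accept $y$ with probability

$$\frac{z(y)X}{K^3\hat\pi(y)}\in[K^{-6},1].$$

Since $X$ is unbiased, an accepted point has density exactly $\phi'_n$. Let $\mu_{n+1}$ be the empirical measure of $M$ accepted points. By Lemma 1(b) and (c),

$$
\mathbb E|F(\mu_{n+1};\xi)-F(\phi_n;\xi)|^2\le C_F/M . \tag{17}
$$

*Step 3: Propagation of errors.* Apply (17) to $F=G$ and integrate over $\xi$. The map $p\mapsto z^\circ p/\Pi p$ is Lipschitz in $L^2$ on functions with values in $[1/K,K]$. Therefore $\mathbb E\|\phi_{n+1}-T_z(\phi_n)\|_2^2\le C/M$.

Put $e_n=(\mathbb E\|\phi_n-\phi_z\|_2^2)^{1/2}$. Theorem 3 gives

$$e_{n+1}\le e_n/2+C/\sqrt M,\qquad e_0\le C.$$

Take $n=\lceil\log_2M\rceil$ and $\hat\mu_z=\mu_{n+1}$. Then $e_n\le C/\sqrt M$, and (16) follows from (17) and Lemma 1(b). Each iteration uses $CM$ runs in expectation, and a draw from a stored list costs $O(\log M)$ steps. ∎

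### B. Global Search

We use the following result of Renegar [20]. Whether $s$ real polynomial inequalities of degree at most $D\ge2$ in $r$ variables have a common real solution can be decided with $(sD)^{O(r)}$ real arithmetic operations and comparisons.

*Proof of Theorem 1.* Existence follows from Lemma 2 and Theorem 3. Construct the partition, and suppose that (13) holds. Let $\eta=\varepsilon/C_0$, where $C_0$ is a sufficiently large constant. Let $J^*$ be the infimum of the total cost over all Nash equilibria.

*Step 1: Polynomial models.* Divide $\mathcal Z$ into at most $C$ cubes of side at most $\rho_1$. Fix one cube and one of the functions $H_a,J^i$. By Theorem 3 and Cauchy's estimate along complex lines through the center, its Taylor polynomial of total degree less than $D$ has error at most $C2^{-D}$ on the cube.

Tensor interpolation at $D$ Chebyshev nodes per axis reproduces this polynomial, and its sup-norm operator norm is at most $(2D)^r$. Choose $D\le C\log(2/\eta)$ such that

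$$\big(1+(2D)^r\big)\,C2^{-D}\le\eta .$$

We take $D$ to be a power of two, so that the nodes can be computed with square roots.

Each of $H_a(z)$ and $J^i(z)$ is a simulable function evaluated at $\phi_z$. For $H_a$, the function is $\mu\mapsto G(\mu)(A_a)-\mu(A_a)$. At each node, compute $\hat\mu_z$ and average $M$ runs of each such function. By Lemma 3, every estimate has mean square error at most $C/M$.

Take $M=\lceil C\eta^{-2}(2D)^{3r}\rceil$ with $C$ large. There are at most $CD^r$ estimates. By Chebyshev's inequality, with probability at least $0.99$ they all have error at most $\eta(2D)^{-r}$. The interpolants $\tilde H_a,\tilde J^i$ of the estimated values are then within $2\eta$ of $H_a,J^i$ on every cube.

*Step 2: Selecting an equilibrium.* Over all the cubes, consider the problem

$$
\text{minimize }\sum_i\tilde J^i(z)\quad\text{subject to}\quad|\tilde H_a(z)|\le2\eta\ \text{ for all }a. \tag{18}
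$$

Every zero of $H$ is feasible. By Theorem 3, the feasible set is nonempty and the minimum is at most $J^*+2N\eta$.

Apply Renegar's algorithm with bisection, first on the objective value and then on the coordinates. After $C\log(2/\eta)$ calls we obtain a point $\hat z$ within distance $\eta$ of an $\eta$-optimal feasible point in the same cube. By Cauchy's estimate, $H$ and $J^i$ are $C$-Lipschitz on $\mathcal Z$. Hence

$$
\sum_a|H_a(\hat z)|\le C\eta,\qquad\sum_iJ^i(\hat z)\le J^*+C\eta . \tag{19}
$$

*Step 3: The output.* Compute $\hat\mu=\hat\mu_{\hat z}$ with fresh samples. Return its list of scenarios, which describes $\hat\ell=\ell[\hat\mu]$, together with $\hat J^i=\tilde J^i(\hat z)$.

Write $\phi=\phi_{\hat z}$. Integrate (16) over $\xi$ and apply Markov's inequality. With probability at least $0.99$,

$$
\|\hat\ell-\ell[\phi]\|+\|G(\hat\mu)-G(\phi)\|_1+\sum_i|\mathcal J^i(\hat\ell)-J^i(\hat z)|\le C\eta .
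$$

Together with (19), this proves assertions 2 and 3. Since $Q^{\hat\ell}=G(\hat\mu)$, Lemma 1(b), (15) and (19) also give

$$
\|\hat\ell-\ell[Q^{\hat\ell}]\|\le\|\hat\ell-\ell[\phi]\|+C\|\phi-G(\phi)\|_1+C\|G(\phi)-G(\hat\mu)\|_1\le C\eta .
$$

By Theorem 2(a), $\operatorname{gap}(\hat\ell)\le C\eta^2\le\varepsilon^2$.

The total failure probability is at most $0.03$. Sampling costs $CD^rM\log^2M$ expected steps, while interpolation and search cost $CD^C$. These work bounds also hold on the failure events, provided that the algorithm stops if (18) is infeasible. Since $r\le C$, the total is at most $C\varepsilon^{-2}\log^C(2/\varepsilon)$. ∎

**Remark 1.** The returned input law can be sampled exactly at every history. Indeed, $e^{\hat\ell^i_k}$ is positively simulable, so rejection sampling from $W_k$ needs $C$ runs in expectation. The associated drift is the path integral control for the stage cost $\sum_j\beta_{ij}U^j_k$. Theorem 1 does not count the pointwise evaluation of that drift or the time discretization within a rollout.

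### C. Globally Optimal Decentralized Control

*Proof of Corollary 1.* A global minimizer is a Nash equilibrium, so by Theorem 1 it suffices to prove that one exists.

Start from any profile. For $k=L,\dots,1$ and each $i$ in turn, optimize $\ell^i_k$ with everything else fixed. The part of the cost that depends on it is $\mathbb E[\lambda_i\ell^i_k+Y]$, where

$$Y(h_k,v_k)=\mathbb E\Big[c+\sum_j\sum_{n>k}\lambda_j\ell^j_n(\omega^j)\,\Big|\,h^i_k=h_k,\ v^i_k=v_k\Big].$$

Neither $Y$ nor the law of $h^i_k$ depends on $\ell^i_k$. The optimal density is proportional to $e^{-Y/\lambda_i}$, so its logarithm is bounded by $2\sup|Y|/\lambda_i$. By backward induction and (10), this is at most $b_k/2$. We may thus choose a minimizing sequence $\ell^{(n)}$ obeying these bounds.

Its gaps tend to zero, because all players have the same cost. With $\phi_n=Q^{\ell^{(n)}}$, Theorem 2(a) gives $\|\ell^{(n)}-\ell[\phi_n]\|\to0$. The densities $\phi_n$ are uniformly bounded, so along a subsequence they converge weakly in $L^2$ to a probability density $\phi$. Every fixed tensor power then converges weakly as well.

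By (5) and dominated convergence, $\ell[\phi_n]\to\ell[\phi]$ pointwise and in $L^2$. Hence $\ell^{(n)}\to\ell[\phi]$ in $L^2$. The uniform bounds allow us to pass to the limit in (2) and (3), so $\ell[\phi]$ is a minimizer. ∎

## V. Limits of the Result

**Theorem 4.** *(a) An algorithm with the guarantees of Theorem 1 needs $\Omega(\varepsilon^{-2})$ expected steps on some instance, even for $N=L=1$.*

*(b) If either bound on $q_k$ is dropped from Assumption 1, it is NP-hard to compute the optimal cost of a two-player, one-stage team to inverse polynomial accuracy. This holds with $B$, the weights and the remaining bound fixed.*

*Proof.* (a) Take no measurements, $\alpha=1$ and $c=x_0$, where $x_0$ is Bernoulli with mean $\frac12\pm2\varepsilon$ and $\varepsilon\le1/8$. The optimal cost is $\mathbb Ex_0$. Assertions 2 and 3 place $\hat J$ in $[\mathbb Ex_0-\varepsilon,\mathbb Ex_0+2\varepsilon]$, so the output identifies the sign with probability at least $0.9$. Each draw of $x_0$ contributes $O(\varepsilon^2)$ relative entropy between the two cases. The chain rule gives the bound.

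(b) By the PCP theorem [21], there is $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. Let $n$ bound the numbers of clauses and variables. Let $E\subset\{1,\dots,n\}^2$ be the set of incident clause-variable pairs, and put $\kappa=|E|/n^2$.

Take $m=3$ and $\lambda_1=\lambda_2=\lambda=\gamma/40$. Let $\nu$ be uniform on $S=\{1,\dots,n\}\times\{0,1\}$, and write $s^i=(a^i,e^i)$. The three signs of $v^1_T$ assign values to the variables of clause $a^1$. The first sign of $v^2_T$ assigns a value to variable $a^2$. Set $c=1$ if $(a^1,a^2)\in E$ and the first answer violates the clause or disagrees with the second. Otherwise set $c=0$. Consider the densities

$$
q=4\cdot\mathbf 1\{e^1=e^2=\mathbf 1_E(a^1,a^2)\}\le4,\qquad q'=\frac12+\frac{\mathbf 1_E(a^1,a^2)}{2\kappa}\ge\frac12 .
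$$

Under either density, the pair $(a^1,a^2)$ is uniform on $E$ given that it lies in $E$.

Suppose every assignment violates at least a fraction $\gamma$ of the clauses. Once the players' private randomness is fixed, the second player's answers form an assignment. Each violated clause causes a failure on at least one of its three pairs. The optimal cost is therefore at least $\kappa\gamma/3$ under $q$, and at least $\gamma/6$ under $q'$.

Suppose instead that the formula is satisfiable. Conditioning on the four correct signs costs relative entropy $4\log2$, and bounded strategies approximate this conditioning. Under $q$, the players need do so only when their bit equals one. The infimal costs are at most $4\kappa\lambda\log2<\kappa\gamma/12$ under $q$, and $4\lambda\log2<\gamma/12$ under $q'$. Since $\kappa\ge n^{-2}$, both separations are at least inverse polynomial. ∎

**Remark 2.** The density $q$ describes independent private signals together with one noiseless public bit. That single bit is enough to make the problem NP-hard.

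**Remark 3.** The constants in our proof grow very rapidly with $N$, $L$, $B$ and $\Gamma$, and we make no claim of practical efficiency. Rapid growth in $N$ is to be expected, since approximate equilibria of binary-action games already require $2^{\Omega(N)}$ payoff queries [22].

## VI. Conclusion

We showed that the dimension-free Monte Carlo rate of path integral control extends, up to logarithms, to general-sum games with coupled dynamics and private information. The result assumes bounded path costs, quadratic control costs matched to an observed input noise, and a fixed number of players and measurements, with likelihoods bounded above and away from zero. A stagewise Cole-Hopf transformation and a sampled partition reduce the whole equilibrium set to a bounded number of analytic equations. This makes it possible to approximate the cost of the best equilibrium and the globally optimal decentralized controller. Continuous-time observations, unbounded Gaussian measurements and practical constants remain open.
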